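\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Stability of Massive MIMO Power Control inside the Rate Region: A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the power control policy of Assaad, Hajri, Bonald and Ephremides for massive MIMO networks with Poisson user arrivals and exponential file sizes. We give a short proof of their theorem that the policy is stable at every arrival rate strictly inside the rate region. The proof consists of one double count, as in Little's law, and one use of the concavity of the logarithm. It needs no fluid limit, Lyapunov function, recurrence criterion or stationary distribution. It also covers the distributed policy with bounded delay and quantization error and, for the centralized policy with first-come first-served locations, all file sizes of finite variance. We then show that in the exponential model the centralized policy is unstable outside the rate region, and that it stabilizes every arrival rate stabilizable by a time-varying policy if and only if this region is convex. Convexity fails in a two-cell example.
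\end{abstract}

\section{Introduction}

A massive MIMO base station (BS) serves many users at once, but users that share a pilot sequence interfere strongly with each other \cite{marzetta}. The set of rate vectors obtainable by a choice of powers, called the rate region, need not be convex. Assaad, Hajri, Bonald and Ephremides \cite{ahbe} studied such a network when users arrive at random and leave after receiving a file. Their policy maximizes the sum of the log-SINRs weighted by the numbers of users. Their main result \cite[Theorem 5]{ahbe} is that it keeps the time average of the expected number of users bounded.

The proof in \cite{ahbe} follows the method of Bonald and Massouli\'e \cite{bm}; see also Walton \cite{walton}. It passes to a fluid limit, shows that a quadratic Lyapunov function decreases, and cites general theorems to return to the random system. The simplest proof that we know of is contained in the work of Shneer and Stolyar \cite{ss}. They treat allocations maximizing $\sum_i g(X_i)h(R_i)$ over a possibly non-convex set, and the policy of \cite{ahbe} is the case $g(x)=x$, $h(r)=\log(e^r-1)$. They avoid fluid limits. Instead they compute the drift of a Lyapunov function, obtain positive recurrence from Foster's criterion, and then bound stationary moments using convergence in distribution and Fatou's lemma (their Theorems 1 and 2, with Theorems 11 and 12 for continuous time).

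Our proof replaces all of these steps by one observation about a single queue. The data sent to a location during a user's stay is just the backlog present when that user joined, its own file included. Summing over users bounds the average of $X_iR_i$ under any policy. The optimality of the powers bounds a weighted sum of the same averages from below, and the theorem follows at every finite horizon. Since the count does not need the numbers of users to form a Markov chain, a few more lines extend it to file sizes of finite variance under first-come first-served (FCFS) service.

The ingredients are classical. The double count is the one behind Little's law and its weighted form \cite{little,brumelle}, used here as in the mean value analysis of the M/M/1 queue. The lower bound is the tangent inequality that also appears in \cite[(14)]{ahbe} and \cite[(8)]{ss}; written in terms of SINRs it is the bound used in \cite{scale}. For exponential sizes, the estimate we obtain could also be derived by integrating the drift in \cite{ss}. Our contribution is the shorter route to it.

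The range of the theorem needs care. It is stated in \cite{ahbe} for all arrival rates that some power control policy can stabilize, and argued there for the rates strictly inside the rate region. We prove it for all of the latter. If time-varying policies are admitted as competitors, we show that the two sets agree when the rate region is convex, and that the wider statement is \emph{false} whenever it is not. Our proof therefore gives the wider statement in every network where it is true. Such a loss of stability on non-convex regions is known for other utility-based allocations \cite{bp,liu}.

Section II recalls the model, and Section III contains the whole proof of the main theorem. Section IV treats the distributed policy. Section V and the Appendix, which the stability proofs do not use, determine how far the theorem extends. Section VI concludes.

\section{System Model}

\subsection{Physical layer model}

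We use the model of \cite{ahbe}, with a single index $i\in\{1,\dots,n\}$ for the locations of all cells. Location $i$ belongs to cell $l_i$ and has path gain $g_{i,l}>0$ to BS $l$. The locations that use its pilot, itself included, form the set $\mathcal I_i$. BS $l$ has power budget $P_l>0$, so the feasible powers are
\[
\cP=\Big\{p\in\mathbb R_+^n:\ \sum_{i:\,l_i=l}p_i\le P_l\ \text{ for all } l\Big\}.
\]
With $M\ge2$ antennas, pilot length $\tau$ and pilot SNR $\rho$, set
\[
G_{ij}=\frac{(M-1)\tau\rho\, g_{i,l_j}^2}{1+\tau\rho\sum_{k\in\mathcal I_j}g_{k,l_j}}
\]
and $a_{ij}=g_{i,l_j}+G_{ij}\mathbf 1\{j\in\mathcal I_i,\ j\ne i\}>0$. Under conjugate beamforming, location $i$ has SINR and total rate
\begin{equation}\label{sinr}
\gamma_i(p)=\frac{G_{ii}\,p_i}{1+\sum_j a_{ij}p_j},\qquad R_i(p)=\log(1+\gamma_i(p)).
\end{equation}
Logarithms are natural, and vector inequalities hold in every coordinate. The \emph{rate region} is the compact set
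\[
\cR=\{r\in\mathbb R^n_+:\ r\le R(p)\text{ for some }p\in\cP\}.
\]

\subsection{Flow arrival model}

Users arrive at the locations as independent Poisson processes of rates $\lambda_i>0$. Their file sizes are independent and exponential with mean $1$. We write $X_i(t)$ for the number of users at location $i$; the initial state $X(0)$ is fixed and arbitrary. A \emph{policy} chooses $p(t)\in\cP$ from the history of $X$ up to time $t$. With $R_i=R_i(p(t))$, the transitions are
\begin{equation}\label{rates}
\begin{aligned}
X_i&\to X_i+1 &&\text{at rate }\lambda_i,\\
X_i&\to X_i-1 &&\text{at rate }R_i\mathbf 1\{X_i>0\}.
\end{aligned}
\end{equation}
These rates do not depend on how a location divides $R_i$ among its users. We may therefore assume, without changing the law of $X$, that each location is FCFS.

For a horizon $T>0$, write $\av{Z}=\frac1T\E\int_0^TZ(t)\,dt$. We use the basic property of a Poisson process \cite[Ch.~II]{bremaud}: if $Z\ge0$ has left limits and $Z(t)$ is determined by the past at time $t$, then
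\begin{equation}\label{poisson}
\frac1T\,\E\sum_{s}Z(s-)=\lambda_i\av{Z},
\end{equation}
where $s$ runs over the arrival times at location $i$ in $(0,T]$. Note that $\av{X_i}\le X_i(0)+\lambda_iT$ is finite.

\begin{definition}[\cite{ahbe}]\label{stable}
Stability of the network means that
\[
\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_i\E X_i(t)<\infty .
\]
\end{definition}

\begin{definition}
The set of arrival rates strictly inside the rate region is
\[
\Lambda=\{\lambda>0:\ \lambda<R(\bar p)\text{ for some }\bar p\in\cP\}.
\]
The set of $\lambda>0$ at which at least one policy is stable is denoted by $\Lambda^{\rm all}$.
\end{definition}

Constant powers turn the locations into independent M/M/1 queues. Thus $\Lambda$ is exactly the set of rates that some power vector stabilizes, and $\Lambda\subseteq\Lambda^{\rm all}$. The proof in \cite{ahbe} takes its stability region $\Lambda^{max}$ to be $\Lambda$. We return to $\Lambda^{\rm all}$ in Section V.

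\section{Power Allocation Framework}

\subsection{The power control policy}

For $x\in\mathbb R^n_+$, consider the problem
\begin{equation}\label{policy}
\max_{p\in\cP}\ \sum_i x_i\log\gamma_i(p),
\end{equation}
where terms with $x_i=0$ are omitted. A maximizer exists by compactness, and it has $\gamma_i(p)>0$ whenever $x_i>0$. The policy of \cite{ahbe} uses at time $t$ a maximizer for $x=X(t)$. It does not depend on $\lambda$.

\subsection{Stability analysis}

\begin{theorem}\label{main}
Policy \eqref{policy} is stable for every $\lambda\in\Lambda$. More precisely, let $\bar p\in\cP$ satisfy $\mu:=R(\bar p)>\lambda$, and put $w_i=1+1/\gamma_i(\bar p)$ and $c_i=1+2+\dots+X_i(0)$. Then for every $T>0$,
\begin{equation}\label{bound}
\sum_i w_i(\mu_i-\lambda_i)\av{X_i}\le\sum_i w_i\Big(\lambda_i+\frac{c_i}{T}\Big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Counting.} Since $X_i$ counts the users present, $\int_0^TX_iR_i\,dt$ is the sum, over the users of location $i$, of the volume sent to that location during the user's stay in $[0,T]$. A user who finds $k$ others leaves as soon as their $k$ residual files and its own have been sent. By memorylessness this volume has mean $k+1$. In the same way, the initial users contribute at most $c_i$ in expectation. By \eqref{poisson}, under any policy,
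\begin{equation}\label{count}
\av{X_iR_i}\le\lambda_i\big(\av{X_i}+1\big)+c_i/T .
\end{equation}

\emph{Comparing.} Let $p$ solve \eqref{policy}. For $x_i>0$, concavity of the logarithm gives
\[
R_i(p)-\mu_i=\log\Big(1-\frac1{w_i}+\frac1{w_i}\frac{\gamma_i(p)}{\gamma_i(\bar p)}\Big)\ge\frac1{w_i}\log\frac{\gamma_i(p)}{\gamma_i(\bar p)} .
\]
Multiply by $w_ix_i$ and sum. The right side becomes nonnegative, because $p$ is optimal and $\bar p$ is feasible. Hence
\begin{equation}\label{compare}
\sum_i w_i\mu_ix_i\le\sum_i w_ix_iR_i(p).
\end{equation}

Take $x=X(t)$ in \eqref{compare}, average, and apply \eqref{count}. This is \eqref{bound}, so each $\av{X_i}$ stays bounded as $T\to\infty$. So do the averages over integer times in Definition~\ref{stable}, since $\E X_i(t)\le\E X_i(s)+\lambda_i$ for $s\in[t-1,t]$.
\end{proof}

\begin{rem}
The proof does not use the formula for $\gamma_i$ in \eqref{sinr}, so it applies equally to zero forcing. For a single location and $\bar p$ equal to full power, \eqref{bound} gives $\limsup_T\av{X}\le\lambda/(\mu-\lambda)$, the exact M/M/1 mean.
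\end{rem}

General file sizes and renewal arrivals are mentioned in \cite{ahbe}, although the analysis there concerns the chain \eqref{rates}. We keep Poisson arrivals, but the count extends easily to general sizes. The order of service is now a genuine assumption.

\begin{proposition}\label{general}
Suppose that each location is FCFS and that the file sizes, including the initial ones, are i.i.d.\ copies of $S$, independent of the arrivals, with $\E S=1$ and $\E S^2<\infty$. Then policy \eqref{policy} is stable for every $\lambda\in\Lambda$.
\end{proposition}

\begin{proof}
Let $H_i(t)$ be the full size of the file at the head of queue $i$, or $0$ if the queue is empty. The sizes of the files behind it have not yet influenced $X$, so each still has mean $1$. Thus \eqref{count} holds with $\lambda_i\av{H_i}$ added on the right.

List the sizes of all files that have entered location $i$ by time $t$ as $S_1,S_2,\dots$, from newest to oldest. Given their number, they are i.i.d. The head of a nonempty queue has index $X_i(t)$, so for $\epsilon>0$,
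\[
H_i(t)\le\epsilon X_i(t)+\sum_{k\ge1}(S_k-\epsilon k)^+ .
\]
The sum has mean at most $\E\int_0^\infty(S-\epsilon y)^+dy=\E S^2/(2\epsilon)$. Therefore
\[
\av{X_iR_i}\le(1+\epsilon)\lambda_i\av{X_i}+\lambda_i\Big(1+\frac{\E S^2}{2\epsilon}\Big)+\frac{c_i}T .
\]
Choose $\epsilon$ with $(1+\epsilon)\lambda<\mu$ and conclude from \eqref{compare} as before.
\end{proof}

The second moment cannot be dropped: a single location is an M/G/1 FCFS queue, whose mean length is infinite when $\E S^2=\infty$. In the rest of the paper, sizes are exponential.

\section{Distributed Implementation}

In \cite[Algorithm 3]{ahbe}, the BSs exchange their numbers of users every $D$ time units, with a quantization error of at most $E_Q$ per location. They all solve \eqref{policy} with $x=\hat X(t)\ge0$, the last vector exchanged. The next result is \cite[Theorem 6]{ahbe}. Its case $D=1$, $E_Q=0$ also covers a centralized controller that updates the powers only at integer times.

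\begin{theorem}
For any finite $D$ and $E_Q$, the distributed policy is stable for every $\lambda\in\Lambda$.
\end{theorem}

\begin{proof}
Let $\bar R=\max_{i,p}R_i(p)$. Counting the arrivals and departures since the last exchange gives
\[
\E|X_i(t)-\hat X_i(t)|\le B_i:=E_Q+D(\lambda_i+\bar R).
\]
Apply \eqref{compare} with $x=\hat X(t)$. Since $|R_i-\mu_i|\le\bar R$,
\[
\sum_iw_i\mu_iX_i\le\sum_iw_iX_iR_i+\bar R\sum_iw_i|X_i-\hat X_i| .
\]
Inequality \eqref{count} holds for every policy. We thus obtain \eqref{bound} with the constant $\bar R\sum_iw_iB_i$ added on the right.
\end{proof}

\section{Range of Validity and a Numerical Example}

We now show that Theorem~\ref{main} misses no rate at which the policy is stable, except possibly on the boundary of a non-convex rate region.

\begin{theorem}\label{range}
In the model of Section II:
\begin{itemize}
\item[(a)] If $\lambda\notin\cR$, then policy \eqref{policy} is unstable.
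\item[(b)] If $\cR$ is convex, then $\Lambda^{\rm all}=\Lambda$.
\item[(c)] If $\cR$ is not convex, then $\Lambda^{\rm all}\not\subseteq\cR$.
\end{itemize}
Consequently, policy \eqref{policy} is stable for all $\lambda\in\Lambda^{\rm all}$ if and only if $\cR$ is convex.
\end{theorem}

\begin{proof}
Part (a) is proved in the Appendix.

(b) Let $\lambda>0$ lie outside $\Lambda$. Then $\cR$ is disjoint from $\lambda+(0,\infty)^n$. Separating these convex sets gives a nonzero $b\ge0$ with $b\cdot R(p)\le b\cdot\lambda$ for all $p\in\cP$. By \eqref{rates}, under any policy $b\cdot X(t)$ is a nonnegative submartingale. If its mean were bounded, it would converge almost surely. This is impossible, since it jumps by $b_i$ at every arrival at location $i$. Its mean therefore increases to infinity, and $\lambda\notin\Lambda^{\rm all}$.

(c) Take $r\notin\cR$ in the convex hull of $\cR$. Since $\cR$ is closed and contains a positive vector, we may assume $r>0$ and choose $\epsilon\in(0,1)$ with $\lambda=(1-\epsilon)r\notin\cR$. The MaxWeight policy \cite{te}, which maximizes $\sum_iX_iR_i(p)$, satisfies \eqref{compare} with $w_i=1$ and $\mu=r$. By \eqref{count} it is stable at $\lambda$.

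The last assertion follows from (a)--(c) and Theorem~\ref{main}.
\end{proof}

Pilot contamination can indeed destroy convexity. Take two cells with one location each and a common pilot. Let $M=100$, $\tau\rho=1$, $P_1=P_2=1$, and let all path gains equal $1$. Then $G_{ij}=33$ and
\[
\gamma_1=\frac{33p_1}{1+p_1+34p_2},\qquad \gamma_2=\frac{33p_2}{1+p_2+34p_1}.
\]
The location with the smaller power has SINR below $1$, and hence rate below $\log2<1$. So $\lambda=(1,1)$ lies outside $\cR$, and policy \eqref{policy} is unstable. Now serve instead one nonempty location at a time, at full power. The total number of users is then an M/M/1 queue with arrival rate $2$ and service rate $\log17.5>2.8$, which is stable. Thus \cite[Theorem 5]{ahbe} does not hold in general if $\Lambda^{max}$ is read as $\Lambda^{\rm all}$.

\section{Conclusion}

Stability of the policy of \cite{ahbe} strictly inside the rate region follows from two inequalities: the count \eqref{count}, which holds for every policy, and the comparison \eqref{compare}, which holds in every state. The same pair handles bounded delay and quantization error, and FCFS files of finite variance. In the exponential model the centralized policy is unstable outside the rate region. We have not determined its behaviour on the boundary of a non-convex region.

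\appendix
\section*{Proof of Theorem~\ref{range}(a)}

We use the function with which Massouli\'e \cite{massoulie} proved stability of proportional fairness, with SINRs in place of rates. Let $\lambda\notin\cR$ and define
\[
u_i(p)=\log\frac{\gamma_i(p)}{e^{\lambda_i}-1},\qquad \Phi(x)=\max_{p\in\cP}\sum_ix_iu_i(p).
\]
The maximizers are those of \eqref{policy}. Each $u_i$ is bounded above and has the sign of $R_i(p)-\lambda_i$. Write $|x|=\sum_ix_i$, and let $C$ denote constants independent of $x$. The maximum equals the supremum over $p>0$. Hence $\Phi$ is convex and positively homogeneous on $\mathbb R_+^n$, and $|\Phi(x)|\le C|x|$.

In the variables $s_j=\log p_j$ the power constraints are convex and each $u_i$ is strictly concave, as in \cite{chiang,ahbe}. Indeed, the Hessian of $\log(1+\sum_ja_{ij}e^{s_j})$ has the form ${\rm diag}(\beta)-\beta\beta^{\top}$ with $\beta>0$ and $\sum_j\beta_j<1$, so it is positive definite by Cauchy--Schwarz.

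\emph{Step 1: $\Phi$ is unbounded below on $\mathbb Z^n_+$.}
The set
\[
U=\{v\in\mathbb R^n:\ v\le u(p)\text{ for some }p\in\cP\}
\]
is closed and convex, and $0\notin U$ because $\lambda\notin\cR$. Strict separation gives $y$ with $\sup_{v\in U}y\cdot v<0$. Since $U$ is closed downwards, $y\ge0$, and so $\Phi(y)<0$. By subadditivity, $\Phi(\lceil ty\rceil)\le t\Phi(y)+C\to-\infty$ as $t\to\infty$.

\emph{Step 2: the maximizer.}
Let $p$ be optimal for $x\ne0$. If $p_i>0$, then decreasing $p_i$ is feasible, so
\[
\frac{x_i}{p_i}\ge\sum_j\frac{x_ja_{ji}}{1+\sum_ka_{jk}p_k}\ge\frac{|x|}{C}.
\]
Thus $p$ has the same support as $x$, and
\begin{equation}\label{small}
R_i(p)\le\gamma_i(p)\le G_{ii}p_i\le Cx_i/|x| .
\end{equation}
Strict concavity on this support makes $p=p(x)$ unique. It depends only on $x/|x|$. It is also continuous. To see this, let $x^m\to x\neq0$ and $p(x^m)\to p'$. As $u$ is bounded above, every positive $q\in\cP$ satisfies
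\[
x\cdot u(q)\le\limsup_m\Phi(x^m)\le\sum_{i:\,x_i>0}x_iu_i(p'),
\]
so $p'=p(x)$. We abbreviate $u_i[x]=u_i(p(x))$ and $R_i[x]=R_i(p(x))$.

\emph{Step 3: the drift.}
Let $e_i$ be the $i$th unit vector. We claim that
\begin{align*}
\Delta(x)={}&\sum_i\lambda_i\big(\Phi(x+e_i)-\Phi(x)\big)\\
&+\sum_{i:\,x_i>0}R_i[x]\big(\Phi(x-e_i)-\Phi(x)\big)
\end{align*}
is positive at only finitely many states. Using $p(x\pm e_i)$ as candidates in the definition of $\Phi(x)$ gives
\begin{align}
\Phi(x+e_i)-\Phi(x)&\le u_i[x+e_i],\label{up}\\
\Phi(x-e_i)-\Phi(x)&\le-u_i[x-e_i]\qquad(x_i\ge2).\label{down}
\end{align}
If the claim fails, there is a sequence of states with $\Delta(x)>0$, $|x|\to\infty$ and $x/|x|\to z$.

Suppose first that $z>0$. By \eqref{up}, \eqref{down} and continuity,
\[
\limsup\Delta(x)\le\sum_i(\lambda_i-R_i[z])\,u_i[z]<0,
\]
since every term is nonpositive and $R[z]\neq\lambda$.

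Suppose next that $z_k=0$ for some $k$. By \eqref{up} and \eqref{small}, the $k$th arrival term tends to $-\infty$, and the other arrival terms are bounded above. So are the departure terms, by \eqref{small} and the convexity bound
\[
\Phi(x-e_i)-\Phi(x)\le\frac{\Phi(x-x_ie_i)-\Phi(x)}{x_i}\le\frac{C|x|}{x_i}.
\]
Hence $\Delta(x)\to-\infty$. Both cases contradict $\Delta(x)>0$.

\emph{Step 4: instability.}
Let $F$ be a nonempty finite set outside which $\Delta\le0$. By Step 1 there is a state $x$ with $\Phi(x)<\min_F\Phi$. The chain $X$ has bounded rates, and it is irreducible because every nonempty location is served. Suppose that it is positive recurrent. Then the time $\sigma$ to reach $F$ from $x$ has finite mean, and so does the number $A$ of arrivals up to $\sigma$. Dynkin's formula gives $\E\Phi(X(t\wedge\sigma))\le\Phi(x)$. Since $|\Phi(X(t\wedge\sigma))|\le C(|x|+A)$, dominated convergence yields
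\[
\min_F\Phi\le\E\Phi(X(\sigma))\le\Phi(x),
\]
a contradiction. The chain is therefore null recurrent or transient. From any initial state, the probability that $X(t)$ lies in a given finite set tends to $0$, so $\E|X(t)|\to\infty$. \qed

\end{document}
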